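# Annealed Replication Can Require Exponentially Many Stages

Claude

*Autonomous unpublished manuscript*

**Abstract**

Annealed replication searches for a maximum clique by running the replicator dynamics on $x'(A_G+\alpha I)x$ for an increasing sequence of values of $\alpha$. In this paper we ask how long this sequence must be when it may be tailored to the graph. We consider the continuous-time dynamics, run to convergence at each stage and restarted after a sufficiently small displacement towards the barycenter. We construct unweighted $n$-vertex graphs on which every schedule that starts at $\alpha\le -n$ and has increments at most $2^{-c_2n}$ finds a maximum clique. On the same graphs, every non-decreasing schedule with at most $2^{c_1n}$ stages misses the clique number by a fixed, small fraction. Here $c_1,c_2>0$ are absolute constants.

## 1 Introduction

The maximum clique problem asks for a largest set of pairwise adjacent vertices in a graph $G$; its size is denoted by $\omega(G)$. Motzkin and Straus [13] expressed $\omega(G)$ through a quadratic program on the simplex. Bomze, Budinich, Pelillo and Rossi [4] added a term $\alpha x'x$ to the objective, and observed that negative values of $\alpha$ can destabilize unwanted cliques. Their *annealed replication* heuristic raises $\alpha$ in stages and runs the replicator dynamics at each stage. It was extended to other dynamics in [14], and a closely related Lotka–Volterra continuation method appears in [12].

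The schedule in [4] has one stage per candidate clique size and is derived from a random graph model. Its authors suggest that knowledge of the graph could give better schedules. We prove a limit on this kind of improvement. There are graphs on which slow annealing finds a maximum clique, but on which the shortest successful schedule has $2^{\Theta(n)}$ stages. The result concerns non-decreasing schedules and continuous-time dynamics with small restarts, as specified in Section 2.1. It uses no complexity assumption and allows each stage unlimited time.

To our knowledge, no lower bound on the number of stages has been published. Lower bounds for simulated annealing [5, 15] count the moves of a Markov chain. The closest continuous results are the exponentially long regularization paths of Gärtner, Jaggi and Maria [7] and of Mairal and Yu [11], and the bound of Allamigeon *et al.* [2] for methods confined to a neighborhood of the central path. A long path does not by itself force a long schedule: while the objective is strictly concave, one stage jumps to any point of the path. We must therefore make every shortcut fail, whatever trajectory it produces.

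The main device is an *alarm*, a group of vertices whose growth rate is almost twice that of a companion group. Under slow annealing the companion's growth rate is never appreciably positive, and the alarm stays extinct. After a large step some extinct companion becomes profitable, and its alarm, growing twice as fast, gets there first. We combine this with two known ideas: iterating the tent map [16], and encoding piecewise linear circuits in quadratic programs [6].

Section 2 states the result and passes to Lotka–Volterra equations. Section 3 constructs the graphs. Sections 4 and 5 study their stationary points and trajectories, and Section 6 derives the bounds. Section 7 concludes.

## 2 Annealing with restarts

### 2.1 Schedules and the main result

Let $S^n$ be the standard simplex and $b$ its barycenter. With $M=A_G+\alpha I$, the replicator dynamics is
$$\dot x_v=x_v\,[(Mx)_v-x'Mx]. \tag{1}$$
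Since $M$ is symmetric, every trajectory converges ([10]; see also [4, Theorem 2]).

A *schedule* with $N$ stages is a sequence $\alpha_1\le\dots\le\alpha_N=\frac12$. Given $\eta\in\,]0,1[$, put $x^0=b$, and let $x^j$ be the limit of (1) for $\alpha=\alpha_j$, started at
$$(1-\eta)x^{j-1}+\eta b .$$
The displacement models the fact that a computation stops before any coordinate is exactly zero. Without it, a vertex that has left the support could never return.

**Theorem 1** *There are constants $c_1,c_2>0$ and graphs $G$ with arbitrarily many vertices $n$, each with a number $\eta_0(G)>0$, such that the following holds for all $\eta\in\,]0,\eta_0(G)]$.*

*(a) Every schedule with $\alpha_1\le -n$ and increments at most $2^{-c_2n}$ ends at the characteristic vector of a maximum clique.*

*(b) For every schedule with $N\le 2^{c_1n}$, all cliques in the support of $x^N$ have at most $(1-c_1)\omega(G)$ vertices. This remains true after any number of further stages at $\alpha=\frac12$, in which $b$ may be replaced by arbitrary points of $S^n$.*

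The last sentence covers the random perturbations used in [4] to leave saddle points in the final stage, provided they are small enough.

### 2.2 Lotka–Volterra equations on classes of vertices

A *system* consists of finitely many *classes* $i$, rational numbers $d_i>0$, and a symmetric non-negative rational matrix $W$ with zero diagonal and largest entry $\bar w>0$. Choose an integer $D\ge10$ such that all $n_i=\bar wD/d_i$ and all $DW_{ij}/d_j$ are integers.

Form a graph $H$ from independent sets $V_i$ of size $n_i$, giving each vertex of $V_i$ exactly $DW_{ij}/d_j$ neighbors in $V_j$. These biregular graphs exist, because the two edge counts agree and no degree exceeds the size of the opposite side. Let $G$ be the complement of $H$. (For equitable partitions in this setting, see [3].)

Put $\tau=(1-\alpha)/D$ and $Q=W+\tau\,\mathrm{diag}(d)$, so that $\tau$ decreases to $1/(2D)$ along a schedule. Consider
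$$\dot z_i=z_i\,g_i(z),\qquad g_i(z)=1-(Qz)_i . \tag{2}$$
Write $|z|=\sum_i z_i$, and put $x_v=z_i/(n_i|z|)$ for $v\in V_i$. Then $(Mx)_v=1-(Qz)_i/(\bar w|z|)$. Hence $x$ follows (1) up to a change of time, and the whole run can be described by (2). As $z/|z|$ converges and $|z|$ obeys a logistic equation, $z$ converges too. Parts of a system that are not connected through $W$ evolve independently.

We call $g_i$ the *growth rate* of class $i$, and $W_{ij}z_j$ the *load* of $j$ on $i$. A class is *present* if $z_i>0$, and *absent* otherwise. A point is *stationary* if all present classes have growth rate zero. It is a *Nash point* if, in addition, $g\le0$. A class with positive limiting growth rate cannot tend to zero, so every stage ends at a Nash point.

For $\tau$ in a compact subset of $]0,\infty[$, a restart raises each coordinate by an amount of exact order $\eta$. The energy $E(z)=\frac12z'Qz-|z|$ satisfies $\dot E=-\sum_jz_jg_j^2$.

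Our main dynamical tool is a variant of the logarithmic argument for dominated strategies [1, 9].

**Proposition 2** *Let $R$ be a compact set of pairs $(\tau,z)$ with $\tau>0$, let $Z$ be a set of classes, and let $0<c<1$. For $i\in Z$ let $w^i(\tau)\ge0$ be a continuous weight vector. Suppose that*
$$g_i(y)<w^i(\tau)'g(y)\qquad(i\in Z)$$
*at all stationary $(\tau,y)\in R$ with $y_Z=0$. If $\eta$ is small enough, then $Z$ is absent from the limit of every trajectory such that*

*(i) $z_j(0)\ge c\eta$ for all $j$, and $z_i(0)\le\eta/c$ for $i\in Z$;*

*(ii) in each $w^i$, the classes with $z_j(0)<c$ have total weight at most $\frac34$;*

*(iii) $(\tau,z(t))$ stays in $R$ until some $z_i$, $i\in Z$, exceeds $c$.*

**Proof.** By compactness there is $L>0$ such that
$$(w^i)'g-g_i+L\sum_jz_jg_j^2>0\qquad(i\in Z) \tag{3}$$
on the part of $R$ where $z_Z=0$. Then (3) also holds where $z_Z\le c'$, for some $c'\in\,]0,c[$. Until a coordinate in $Z$ reaches $c'$, integration gives
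$$\log z_i(t)\le\log z_i(0)+\sum_jw^i_j\log\frac{z_j(t)}{z_j(0)}+L\,[E(z(0))-E(z(t))]\le\tfrac14\log\eta+\text{const}.$$
For small $\eta$ the level $c'$ is thus never reached. At the limit $y$, (3) gives $g_i(y)<(w^i)'g(y)\le0$, so $y_i=0$. □

**Remark.** Suppose a stage ends with support $J$, where $W_{JJ}=0$, and all other growth rates are negative. At the stationary point with support $J$, these rates remain negative when $\tau$ decreases. The classes of $J$ stay away from zero while the others are small. By Proposition 2 with zero weights, all later stages end with support $J$ if $\eta$ is small.

## 3 Construction of the graphs

We choose positive rationals $\varepsilon$, $\bar\delta$, $\kappa$ in this order, each sufficiently small in terms of the previous ones. The integer $m$ is then large, and $\eta$ is chosen last. Unless stated otherwise, constants in $O(\cdot)$ are absolute. Put
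$$\delta=\tau-1,\qquad k=24m,\qquad\rho=\varepsilon^k/4,\qquad\mu=\rho^{9/8}.$$
Note that $\mu\le2^{-m}\varepsilon^{m+1}\rho$.

### 3.1 The circuit

The *circuit classes* are:

- two chains $r_0,\dots,r_{k+m}$ and $\tilde r_0,\dots,\tilde r_{6k+m}$;
- an input $u$;
- the *switches* $p_l,q_l$ ($0\le l\le m$) and one further switch $o$;
- an *alarm* $\hat s$ for each switch $s$.

Using the name of a class for its coordinate, let
$$v_0=\varepsilon(r_k-2u),\qquad v_l=\varepsilon(2p_{l-1}+2q_{l-1}-r_{k+l})\quad(l\ge1).$$
On the circuit classes other than alarms, define a symmetric matrix $S$ by
$$\begin{aligned}z'Sz={}&r_0^2+\sum_{j\ge1}(r_j-\varepsilon r_{j-1})^2+\tilde r_0^2+\sum_{j\ge1}(\tilde r_j-\varepsilon\tilde r_{j-1})^2\\&+u^2+o^2+\sum_{l=0}^m\big[(p_l-q_l-v_l)^2+2p_lq_l\big].\end{aligned} \tag{4}$$
Extend $S$ symmetrically to the alarms by
$$S_{\hat ss}=3,\qquad S_{\hat s\hat s}=6,\qquad S_{\hat sj}=2S_{sj},\qquad S_{\hat s_1\hat s_2}=4S_{s_1s_2},$$
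where $j\ne s$ is not an alarm and $s_1\ne s_2$.

Each row has at most 20 non-zero entries. Apart from $S_{\hat ss}$, all off-diagonal entries are $O(\varepsilon)$. Apart from $S_{\hat s\hat s}$, all diagonal entries are $1+O(\varepsilon)$.

### 3.2 Realization by a system

The matrix $S$ has negative entries, and the constant term 1 in (2) must be cancelled. Two kinds of auxiliary classes take care of both points.

A *leaf* of class $i$, with weight $\sigma$ and strength $\lambda$, is a new class $L$ with $d_L=\sigma$ and $W_{iL}=\sigma\lambda$. If it is present at a stationary point, its load on $i$ is
$$(\lambda-\sigma\lambda^2z_i)/\tau. \tag{5}$$

A *pair* of weight $\sigma$ consists of new classes $h,\bar h$ with $W_{h\bar h}=\sigma$, $d_h=9\sigma/4$ and $d_{\bar h}=4\sigma/3$. To *attach* a class $i$ with *share* $a_i$ means to put $W_{ih}=3\sigma a_i$. Solving $g_h=g_{\bar h}=0$ gives the load on $i$ as
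$$a_i\Big(\varphi-6\sigma\chi\sum_ja_jz_j\Big),\qquad\varphi=\frac{4\tau-3}{3\tau^2-1},\quad\chi=\frac{2\tau}{3\tau^2-1}. \tag{6}$$
At $\tau=1$ we have $\varphi=\frac12$ and $\chi=1$. The numbers are chosen so that
$$\beta:=1-\varphi-\frac1{2\tau}=\frac{\delta^2(6\tau+1)}{2\tau(3\tau^2-1)}$$
has a double zero at $\delta=0$. For small $|\delta|$ we have $\delta^2\le\beta\le2\delta^2$.

The *main system* is built as follows. Entries of $W$ not mentioned are zero.

1. For each two distinct circuit classes with $S_{ij}>0$, put $W_{ij}=S_{ij}$. If $S_{ij}<0$, attach $i$ and $j$, each with share $\frac1{100}$, to a new pair of weight $10^4|S_{ij}|/6$.
2. Attach all alarms, each with share $\kappa$, to a single pair of weight $2/\kappa^2$. Its class $h$ is called the *hub*.
3. Attach each circuit class to a private pair of weight $\varepsilon$, so that its shares add up to 1. For $u$ let them add up to $\frac12$.
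4. Give each circuit class a leaf of weight $\varepsilon$. Its strength $\lambda_i$ is $\frac14$ for $r_0$ and $\tilde r_0$, $\frac34$ for $u$, and $\frac12$ otherwise.
5. For each circuit class put $d_i=S_{ii}+\varepsilon\lambda_i^2+6\sum\sigma a_i^2$, summing over its pairs from steps 1 and 3.
6. For $i=1,\dots,m$ add a *prize* $K_i$, a *guard* $C_i$ and a *blocker* $B_i$, with $d$-values $1-\kappa$, $1$ and $\kappa/4$. Put $W=1$ between $K_i$ and $C_i$, and between $K_i$ and every alarm. Put $W=\kappa$ between $B_i$ and each of $K_i$ and $\tilde r_{6k+i}$. Give $B_i$ a leaf $L_i$ of weight $\kappa^2$ and strength 1.

Finally, put $\gamma=\bar\delta/3$ and $\tau_0=1+3\bar\delta/2$. A *checkpoint* has four classes $C^\circ,K^\circ,B^\circ,L^\circ$, with
$$d=\tau_0^{-1}\big(1,\,1-\kappa,\,1,\,\tfrac14\big),\qquad W_{C^\circ K^\circ}=1,\quad W_{K^\circ B^\circ}=\frac\gamma{10},\quad W_{B^\circ L^\circ}=\frac{1+\gamma/2}4 .$$
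Our graph $G$ comes from the disjoint union of the main system and $m$ checkpoints. All data lie in a finite set independent of $m$. Hence $D$ can be fixed, and $n=\Theta(m)$.

**Proposition 3** *Let $J$ consist of all leaves, all classes $\bar h$, all prizes, and all $K^\circ$ and $L^\circ$. The vertices of $J$ form a maximum clique of $G$. A clique that avoids all prizes, or all classes $K^\circ$, has at most $(1-c)\omega(G)$ vertices, where $c>0$ does not depend on $m$.*

**Proof.** Clearly $W_{JJ}=0$. The classes split into couples: a class and its leaf, $(h,\bar h)$, $(C_i,K_i)$, $(C^\circ,K^\circ)$ and $(B^\circ,L^\circ)$. In each couple the second class is the larger one and belongs to $J$. By Hall's theorem, the biregular graph between the two has a matching covering the smaller class. So an independent set of $H$ takes from each couple at most as many vertices as $J$ does. Avoiding $K_i$ or $K^\circ$ costs at least one vertex, and there are $m=\Theta(n)$ couples of either kind. □

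## 4 Stationary points of the main system

In this section $-\rho^2\le\delta\le2\bar\delta$.

Let $R_0$ be the region where $z_i\le1.1/d_i$ for all classes, and $z_i\ge0.09/d_i$ for all leaves, guards, and pair classes other than the hub. The upper bounds are forward invariant. Under them, each leaf and each pair class other than the hub bears a total load of at most $0.9$; the largest case is $\frac34\cdot1.1+O(\varepsilon)$. The same holds for the guards while all prizes are at most $\frac12$. Consequently, a stage restarted from a Nash point without prizes, with both parameter values in the present range, stays in $R_0$ until a prize exceeds $\frac12$.

Call a stationary point *regular* if all leaves and all pair classes, except possibly the hub, are present. By the load bound, all Nash points are regular. So are all stationary points in $R_0$.

Let $T$ and $\Pi$ be the total masses of the alarms and of the prizes. By (5) and (6), at a regular point the circuit classes have growth rates
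$$g_i=\beta_i-(S(\tau)z)_i+\begin{cases}\psi-\Pi&\text{for alarms},\\-\kappa z_{B_j}&\text{for }i=\tilde r_{6k+j},\ j\ge1,\\0&\text{otherwise.}\end{cases} \tag{7}$$
The terms are as follows.

- We have $\beta_i=\beta+1/(4\tau)$ for $r_0$ and $\tilde r_0$, $\beta_u=\beta/2+\delta/(2\tau)$, and $\beta_i=\beta$ otherwise.
- Off the diagonal, $S(\tau)$ arises from $S$ by multiplying the negative entries by $\chi$. Its diagonal entries are $\tau d_i-\varepsilon\lambda_i^2/\tau-6\chi\sum\sigma a_i^2=S_{ii}+O(|\delta|)$, and they increase with $\tau$.
- We have $\psi=12\chi T$ if the hub is present, and $\psi=\kappa\varphi$ otherwise. In both cases $0\le\psi\le\kappa\varphi$.

The definition of the alarm rows now gives the key identity
$$g_{\hat s}-2g_s=\psi-\Pi-\beta-(1+O(\varepsilon))\,z_s-e_sz_{\hat s}, \tag{8}$$
where $e_s=S_{\hat s\hat s}(\tau)-6$ is $O(|\delta|)$ and has the sign of $\delta$.

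If a circuit class is present, then $g_i=0$. Dropping the inhibiting terms from (7), we obtain for every circuit class
$$z_i\le2|\beta_i|+\kappa\,[i\text{ is an alarm}]+O(\varepsilon)\max\{z_j:j\ne i,\ S_{ij}\ne0\}. \tag{9}$$

**Proposition 4** *Let $y$ be regular with $g_{C_i}(y)\le0$, and let $\delta\ge\rho^2$.*

*(a) If $y_{K_i}=0$ or $\delta\ge\bar\delta$, then $g_{K_i}(y)<2g_{B_i}(y)$.*

*(b) If $y$ is a Nash point and $y_{K_i}=0$, then $y_{B_i}\ge\rho^2$.*

*(c) If $y$ is a Nash point and $\delta\ge\bar\delta$, then all prizes and alarms are absent.*

**Proof.** Apply (9) to the index that maximizes $y_{\tilde r_j}/(\varepsilon^{j/2}+\delta^2)$. This shows $y_{\tilde r_j}=O(\varepsilon^{j/2}+\delta^2)$. In particular, $\tilde r=\tilde r_{6k+i}$ has $y_{\tilde r}=O(\rho^3+\delta^2)$. Omitting the index $i$, and using $g_C\le0$ in the second line,
$$\begin{aligned}g_B&=\delta/\tau-(\tau\kappa/4-\kappa^2/\tau)\,y_B-\kappa y_K-\kappa y_{\tilde r},\\g_K&\le\delta/\tau-\big(\tau(1-\kappa)-1/\tau\big)y_K-\kappa y_B-T,\end{aligned} \tag{10}$$
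with equality if $C$ is present. Hence
$$2g_B-g_K\ge\delta/2+\big(\tau(1-\kappa)-1/\tau-2\kappa\big)y_K .$$
The last coefficient is positive for $\delta\ge\bar\delta$, which proves (a). Part (b) follows from $g_B\le0$.

In (c), part (a) gives $g_K<0$, and (8) gives $g_{\hat s}\le\kappa-\beta<0$. □

Formulas (10) hold throughout the range of this section.

Let $U$ consist of the first chain, the input and the switches. Call $r_0,\dots,r_{k-1}$ *early* and the other classes of $U$ *late*. Put $\delta_+=\max(\delta,0)$ and
$$\xi_0=1-\delta_+/\rho,\qquad\xi_l=2|\xi_{l-1}|-1 .$$
Define $z^0=z^0(\delta)$ on $U$ by
$$r_j=\varepsilon^j/4,\quad u=\delta_+/2,\quad o=0,\quad p_l=\varepsilon^{l+1}\rho\,(\xi_l)_+,\quad q_l=\varepsilon^{l+1}\rho\,(-\xi_l)_+ .$$
At $z^0$ the chain differences and the bracketed terms of (4) vanish. So $z^0$ minimizes $\frac12z'S_{UU}z-r_0/4-\delta u/2$ over $z\ge0$. The partial derivatives of this function at $z^0$ with respect to $p_l$ and $q_l$ are $z^0_{q_l}$ and $z^0_{p_l}$, respectively. Induction on $l$ shows that all late coordinates of $z^0$ are at most $\rho+|\delta|$.

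Let $z^*=z^*(\delta)$ be the minimizer of $\frac12z'S_{UU}(\tau)z-\sum_{i\in U}\beta_iz_i$ over $z\ge0$. It is unique and continuous in $\delta$, because $S_{UU}(\tau)=I+O(\varepsilon)$.

**Proposition 5** *Put $\theta=\sqrt\rho+|\delta|$. Then $z_i^*=z_i^0+O(|\delta|\theta)$ for every late class $i$.*

**Proof.** Let $\pi_i=\varepsilon^{j/2}+\theta$ for $i=r_j$, and $\pi_i=\theta$ otherwise. Use the norm $\max_i|z_i|/\pi_i$. The weights of interacting classes differ by a factor $O(\varepsilon^{-1/2})$, so $I-S_{UU}(\tau)$ has norm $O(\sqrt\varepsilon)\le\frac12$. The point $z^*$ is the fixed point of the contraction
$$z\mapsto\big((\beta_i)_{i\in U}+(I-S_{UU}(\tau))z\big)_+ .$$
The point $z^0$ has norm at most 1 and is fixed by the corresponding map for its own minimization problem. The constant terms and the matrices of the two maps differ by $O(|\delta|)$ in this norm. Hence $z^*-z^0$ has norm $O(|\delta|)$. Finally, $\pi_i\le3\theta$ for late classes. □

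The next result says that a Nash point either displays the signs of the $\xi_l$ or has lost all its switches.

**Proposition 6** *Let $y$ be a Nash point without prizes.*

*(a) If $\delta\ge2\rho$, then $p_0$ is absent.*

*(b) If $\delta\le2\rho$, then either all switches are absent, or the following holds for every $l$: if one of $p_l,q_l$ has $z^0$-value at least $\mu$, then it is present and the other is absent.*

**Proof.** *Suppose the hub is present.* By (7) we have $y_o\le2\beta$, and then $g_{\hat o}\le0$ gives $\psi\le5\beta+7T$. Since $\psi\ge11T$, it follows that $T\le2\beta$.

The vector $y_U$ is the fixed point of the contraction above, with constant term changed by $-S_{U,\text{alarms}}(\tau)y_{\text{alarms}}$. Using the ordinary maximum norm, we get $y_U=z^*+O(\delta^2)$. By Proposition 5,
$$y_{p_l}=z^0_{p_l}+O(|\delta|\theta),\qquad g_{p_l}(y)=-z^0_{q_l}+O(|\delta|\theta),$$
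and likewise with $p$ and $q$ exchanged. For $\delta\le2\rho$ the error is $O(\rho^{3/2})$, which is less than $\mu$. This gives (b). For $\delta\ge2\rho$ we have $z^0_{q_0}\ge\varepsilon\delta/2$, which exceeds the error. This gives (a).

*Suppose the hub is absent,* so that $\psi=\kappa\varphi$. Put $\pi_i=\theta$ for alarms. Apply (9) to the class in $U$ or among the alarms that maximizes $y_i/(\pi_i+\kappa)$. This gives $y_i=O(\pi_i+\kappa)$. As $m$ is large, a second application of (9) gives
$$y_i=O(\varepsilon|\delta|+\varepsilon\kappa)\ \text{ for late }i\ne u,\qquad y_{\hat s}=O(\varepsilon|\delta|+\kappa).$$

If $\delta\le\kappa/\sqrt\varepsilon$, then (8) yields $2g_s\le-\kappa\varphi+O(\sqrt\varepsilon\,\kappa)<0$. So all switches are absent.

If $\delta>\kappa/\sqrt\varepsilon$, only (a) is at issue, and the masses just bounded are $O(\sqrt\varepsilon\,\delta)$. Then $g_u\le0$ forces $y_u\ge\delta/3$. Since $S_{p_0u}=2\varepsilon$,
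$$g_{p_0}\le2\delta^2-2\varepsilon\delta/3+O(\varepsilon^{3/2}\delta)<0 .\qquad\square$$

## 5 Dynamic analysis of the stages

The checkpoints force a successful schedule to stop where Proposition 4(c) applies.

**Proposition 7** *Put $\vartheta=\tau/\tau_0$, and let $\eta$ be small.*

*(a) If no stage has $\delta\in[\bar\delta,2\bar\delta]$, then every $K^\circ$ is absent at the end of the run.*

*(b) If some stage has $1<\vartheta\le1+\kappa/3$, then every checkpoint ends with support $\{K^\circ,L^\circ\}$.*

**Proof.** We omit the superscripts and put $\lambda=1+\gamma/2$. At a Nash point with $\vartheta\ge1$ we have $z_B\le1$, so $L$ is present and
$$g_B=1-\lambda/\vartheta-\big(\vartheta-\lambda^2/(4\vartheta)\big)z_B-\gamma z_K/10 . \tag{11}$$
Let $x$ be the vector of the four masses, normalized to sum 1. After a change of time it follows $\dot x_i=x_i[x'Qx-(Qx)_i]$, and
$$\frac{d}{dt}\log\frac{x_K}{x_C}=(\vartheta-1)(x_C-x_K)+\kappa\vartheta x_K-\frac{\gamma}{10}x_B . \tag{12}$$

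(a) No stage has $|\vartheta-1|\le\gamma$. Let $X_\kappa$ be the convex hull of the checkpoint's barycenter, where $x_i\propto1/d_i$, and of its normalized Nash points for $\vartheta\ge1+\gamma$. The first stage with $\vartheta<1-\gamma$ starts in $X_\kappa$.

The Nash conditions for $Q/\vartheta$ are closed conditions in $x$, $\kappa$ and $1/\vartheta$. At $1/\vartheta=0$ their only solution is the barycenter. Therefore $X_0$ is compact, and any neighborhood of it contains $X_\kappa$ for small $\kappa$.

Let $\kappa=0$ for the moment. At a Nash point with $\vartheta\ge1+\gamma$, (11) shows that $B$ is present. If $K$ is present, the right-hand side of (12) is non-negative, so $x_K<x_C$. If $K$ is absent, then $C$ is present. Thus $x_B>0$, $x_C>0$ and $x_K\le x_C$ throughout $X_0$. By (12), for $\vartheta\in[0,1-\gamma]$ every trajectory from $X_0$ has $x_K/x_C<1$ at time 1. By compactness the ratio is at most $1-2\zeta$, where $\zeta>0$ depends only on $\gamma$.

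For small $\kappa>0$, trajectories from $X_\kappa$ therefore have ratio at most $1-\zeta$ at time 1. From then on (12) is at most $-(\gamma\zeta-\kappa)x_C<0$. At the limit, $K$ and $C$ cannot both be absent, so $C$ is present. Then $g_K<g_C=0$, and $K$ is absent. Each later stage starts with ratio $O(\eta)$ and ends in the same way.

(b) At such a stage, (11) gives $g_B<0$. If $C$ were present, we would have
$$g_K=1-1/\vartheta+\big(1/\vartheta-\vartheta(1-\kappa)\big)z_K>0 .$$
So the support is $\{K,L\}$, and $g_C=1-1/(\vartheta(1-\kappa))<0$. The Remark in Section 2.2 applies. □

We now come to the effect of the alarms. Call a stage *abrupt* if $-\rho^2\le\delta\le2\rho$ and some switch $s$ with $z^0_s(\delta)\ge\mu$ was absent at the end of the previous stage.

**Proposition 8** *Let $\eta$ be small. Consider a stage whose predecessor had $\tau\le1+2\bar\delta$ and ended without prizes.*

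*(a) If $|\delta|\ge\rho^2$, the stage ends without prizes.*

*(b) If the stage is abrupt, it ends without prizes and without switches.*

**Proof.** (a) We apply Proposition 2, with $Z$ the set of prizes. For $\delta\ge\rho^2$, use the region $R_0$ and let $w^{K_i}$ put weight 2 on $B_i$. Proposition 4(a) gives the required inequality. Proposition 4(b), applied to the previous stage, gives condition (ii).

For $\delta\le-\rho^2$, use zero weights. The trajectory is bounded, and the guards stay above $\frac13$ while the prizes are below $\frac12$. At a stationary point with guards and without prizes, $g_{K_i}\le1-1/\tau<0$.

(b) Let $Z$ consist of $s$ and the prizes. Restrict $\delta$ to the compact subset of $[-\rho^2,2\rho]$ where $z^0_s\ge\mu$. For a stationary $y\in R_0$ with $y_Z=0$, put
$$\Lambda=\sum_{i\in U}z_i^*\,g_i(y).$$
We bound $\Lambda$ from below in two ways.

First, let $\Delta=y_U-z^*$ and $g^*=(\beta_i)_{i\in U}-S_{UU}(\tau)z^*$. Then $g^*\le0$ and $(z^*)'g^*=0$. Since $y_U'g_U(y)=0$, formula (7) gives
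$$\Lambda=-\Delta'g_U(y)\ge-y_U'g^*+\Delta'S_{UU}(\tau)\Delta-O(\|\Delta\|_2T)\ge\tfrac14\|\Delta\|_2^2-O(T^2).$$
Now $\|\Delta\|_2\ge z_s^*\ge\mu/2$, so $\Lambda\ge\mu^2/16-O(T^2)$.

Second, early classes have no positive off-diagonal entries in $S$. Their growth rates at $y$ are therefore non-negative, whether they are present or not. Each late class has $z_i^*=O(\rho)$ and $g_i(y)=O(1)$. So $\Lambda\ge-O(m\rho)$.

Use the first bound if $T\le\sqrt\rho$, and the second otherwise. With $T_1=\min(T,1)$, both cases give
$$\rho^{-1/3}\Lambda\ge\rho^{23/12}/16-O(m\rho^{1/6})\,T_1 . \tag{13}$$
On the other hand, $\psi\ge0.49\,\kappa T_1$ and $y_{\hat s}\le T_1$. Since $y_s=\Pi=0$, identity (8) gives
$$g_s-\tfrac12g_{\hat s}\le O(\rho^2)-\kappa T_1/5 .$$
For large $m$, comparison with (13) shows that
$$g_s<\tfrac12g_{\hat s}+\rho^{-1/3}\Lambda . \tag{14}$$
If $|\delta|\le\rho^2$, then (10) and (13) also give
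$$g_{K_i}\le2\rho^2-T<\rho^{-1/3}\Lambda . \tag{15}$$
If $\delta\ge\rho^2$, we use $g_{K_i}<2g_{B_i}$ instead, as in (a).

It remains to check condition (ii) for the weights in (14) and (15). At the previous Nash point, $g\le0$ implies $z_{r_j}\ge(\varepsilon/2)^j/8$ for the early classes. So these exceed a constant $c$ independent of $\eta$. The other classes carry total weight at most $\frac12+O(m\rho^{2/3})\le\frac34$.

We apply Proposition 2 separately to the two ranges of $\delta$. The stage ends without $s$ and without prizes. Since $z^0_s\ge\mu$, Proposition 6(b) shows that all switches are absent. □

Only finitely many compact parameter ranges occur in these proofs. The bound on $\eta$ therefore depends on $G$, but not on the schedule.

## 6 Bounds for the length of a schedule

### 6.1 Short schedules fail

**Proof of Theorem 1(b).** Let $N\le2^{m-4}$. By Proposition 3 it suffices to show that the run ends without prizes or without the classes $K^\circ$.

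By Proposition 7(a), we may assume that some stage has $\delta\in[\bar\delta,2\bar\delta]$. This stage ends without prizes, by Proposition 4(c). If no stage has $|\delta|<\rho^2$, Proposition 8(a) keeps the prizes absent to the end. Otherwise, let $j_2$ be the first stage with $|\delta|<\rho^2$, and let $j_1\le j_2$ be the first with $\delta\le2\rho$. The prizes are absent after each of the stages $j_1-1,\dots,j_2-1$.

We claim that one of the stages $j_1,\dots,j_2$ is abrupt. If stage $j_1$ has $\delta\le\rho/2$, then $z^0_{p_0}\ge\varepsilon\rho/2\ge\mu$, and this stage is abrupt by Proposition 6(a).

Otherwise $\xi_0$ rises by more than $\frac38$ between stages $j_1$ and $j_2$. Hence two consecutive stages have values $\xi_0,\bar\xi_0\in[-1,1]$ that differ by more than $6\cdot2^{-m}$. Put $\Delta_l=|\xi_l-\bar\xi_l|$. Suppose that at no level do $\xi_l$ and $\bar\xi_l$ have opposite signs with both moduli at least $2^{-m}$. Then
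$$\Delta_{l+1}=2\,\big||\xi_l|-|\bar\xi_l|\big|\ge2\Delta_l-4\cdot2^{-m}.$$
It follows that $\Delta_m\ge2^m(\Delta_0-4\cdot2^{-m})>2$. This is impossible, since all iterates lie in $[-1,1]$.

So such a level exists. At that level, one switch has $z^0$-value at least $\mu$ in the earlier stage, and the other has $z^0$-value at least $\mu$ in the later stage. In either alternative of Proposition 6(b), the second switch is absent after the earlier stage. This proves the claim.

By Proposition 8(b), the abrupt stage ends without prizes and without switches. Since always $\max(|\xi_0|,|\xi_1|)\ge\frac13$, the next stage is again abrupt if it has $\delta\ge-\rho^2$. By induction, all such stages end without prizes. Proposition 8(a) covers the remaining ones.

For the last sentence of (b), write the dynamics at $\alpha=\frac12$ on single vertices:
$$\dot z_v=z_v\big(1-z_v/2-(A_Hz)_v\big).$$
Consider the absent classes $K$, whether prizes or classes $K^\circ$, and their partners $C$. The vertices of $C$ have $H$-neighbors only in $K$, so they have $z_v=2$. Every vertex of $K$ has a neighbor in $C$. The region where $z_v\ge\frac32$ on $C$ and $z_v\le1/(5n)$ on $K$ is forward invariant, and $K$ decays in it. Thus a small displacement in any direction leads back to $z=2$ on $C$ and $z=0$ on $K$. □

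### 6.2 Fine schedules succeed

**Proof of Theorem 1(a).** Choose $c_2$ so that $2^{-c_2n}\le\rho^{61}$. The schedule starts at $\tau\ge2$, and $\tau$ falls by at most $\rho^{61}$ per stage. Proposition 7(b) settles the checkpoints. We follow the main system in four steps.

*The alarms stay absent.* Some stage has $\delta\in[\bar\delta,2\bar\delta]$, and it ends without alarms by Proposition 4(c). We show that this persists while $\delta\ge\rho^{15}/2$. In this step, implied constants may depend on $\varepsilon$ and $\kappa$, but not on $m$.

Let $F$ consist of $U$ and of all leaves and pairs attached to $U$ or to alarms. It interacts with the other classes only through the alarms. In $Q_{FF}$ the leaf and pair blocks are positive definite, and their Schur complement is $S_{UU}(\tau)$. The row sums of $Q_{FF}$ are bounded. So the restricted energy $E_F$ is strongly convex, uniformly in $m$.

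At the minimizer of $E_F$, (8) gives $g_{\hat s}\le-\beta\le-\rho^{30}/4$. The previous stage ended at the minimizer for its own value of $\tau$. Hence, for small $\eta$, the new stage starts with $E_F$ within $O(m\rho^{61})$ of its minimum.

As long as the excess is at most twice this bound, $z_F$ is within $O(\sqrt m\,\rho^{30.5})$ of the minimizer, and all alarms decay at rate at least $\beta/2$. Let $f_i$ be the total load of the alarms on $i\in F$. Then
$$\dot E_F=-\sum_{i\in F}z_ig_i(g_i+f_i)\le\tfrac14\sum_{i\in F}z_if_i^2=O(T^2).$$
The total increase of $E_F$ thus tends to zero with $\eta$. So the excess never doubles, and the alarms die out.

*The prizes enter.* Some stage has $\delta\in[\rho^{15}/2,\rho^{15}]$. At its end, (10) gives $\kappa z_{B_i}=O(\delta)$. The Nash conditions on the second chain give
$$z_{\tilde r_0}\ge\tfrac18,\qquad z_{\tilde r_j}\ge(\varepsilon/2)\,z_{\tilde r_{j-1}}-O(\delta).$$
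All classes of this chain therefore have mass at least $\rho^{14}$. By (10), $g_{B_i}\le\delta-\kappa\rho^{14}<0$, so the blockers are absent. If $C_i$ were present, equality in (10) would give $g_{K_i}>0$. Hence $C_i$ is absent and $z_{K_i}=1/(\tau(1-\kappa))$.

*The prizes remain.* For all $\tau\le1+\rho^{15}$, consider the region
$$z_{K_i}\ge1+\kappa/2,\qquad\kappa^2z_{L_i}\ge1-\kappa/2,\qquad z_{C_i}+\kappa z_{B_i}+T\le\kappa/4\qquad(1\le i\le m).$$
In it, guards, blockers and alarms have growth rates at most $-\kappa/2$. The classes $K_i$ and $L_i$ have positive growth rates at their lower bounds. So the region is forward invariant. By induction, every later stage starts in it and ends without guards, blockers and alarms.

*The circuit disappears.* For a pair, put $X=d_hz_h$ and $Y=d_{\bar h}z_{\bar h}$. Then
$$g_h-g_{\bar h}\le(\tau-\tfrac34)\,Y+(\tfrac49-\tau)\,X . \tag{16}$$
This is negative when $X=Y>0$, and the barycenter has $X=Y$. So $X\le Y$ throughout the run.

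Some stage has $\tau\in[\frac1{10},\frac18]$. At its end, (16) shows that every class $h$ is absent. Each circuit class has mass at most 11, so its leaf is present. By (5), the leaf exerts a load of at least $2-O(\varepsilon)$. Hence all circuit classes are absent.

The support is now the set $J$ of Proposition 3, and all other growth rates are negative. By the Remark in Section 2.2, the run ends at the characteristic vector of this maximum clique. □

## 7 Conclusions

On the graphs constructed here, the shortest schedule that finds a maximum clique has $2^{\Theta(n)}$ stages. Knowledge of the graph therefore cannot, in general, replace slow annealing by a short schedule. The obstruction lies in the dynamics, since the optimality of the clique in Proposition 3 is certified by a matching.

The constant $c_1$ is very small, and $\eta_0$ depends on the graph. The proof does not cover the discrete-time dynamics, random displacements at intermediate stages, or schedules in which $\alpha$ may decrease. It also remains open whether some graphs need more than $2^{O(n)}$ stages, and whether short schedules can be forced to lose an unbounded factor.
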